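# ON GAPS IN THE POWER OF RECURSIVE OPTIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive optimizer synthesizes programs that are fastest modulo an operator $\mathcal O$. We ask whether some computable way of enlarging $\mathcal O$, such as passing to $\mathcal O\circ\mathcal O\circ\mathcal O$, is certain to make more function classes optimizable. The answer depends on the notion of a fastest program. For optimal and weakly optimal programs it is negative: in every complexity measure, every effective transformation of general recursive operators yields no new such program at some arbitrarily large operators. This lifts Constable's Operator Gap Theorem by one type. For compression indices it is affirmative: in every complexity measure, a single effective transformation strictly increases the power of optimizers at every total effective operator. The same holds for absolute compression indices if the cost of a computation is never less than its output.

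## 1. Introduction

Alton [1] proved that optimal programs cannot in general be found effectively, even when they exist. Zeugmann [15] showed that they can be found for certain rich function classes, and studied how this depends on the operator $\mathcal O$ by which the synthesized program may lag behind its competitors. In particular, for every $\mathcal O$ one can construct an operator $\mathcal O^*$ modulo which strictly more classes are finitely optimally identifiable [15, Theorem 3.6].

That construction starts from a *program* for $\mathcal O$, so it does not tell us how much larger than $\mathcal O$ the new operator has to be. Does $2^{\mathcal O}$ always suffice, or $\mathcal O\circ\mathcal O\circ\mathcal O$? Does any computable enlargement that depends on the operator alone? This question appears not to have been considered. We answer it for all four notions of a fastest program used in [15], in the case of absolute compression indices under the assumption $(+)$ on the measure introduced there. For optimal and weakly optimal programs every enlargement fails somewhere. For the two kinds of compression indices one enlargement always succeeds. The latter gain is purely one of synthesis: for all sufficiently large $\mathcal O$, the functions we use do have $\mathcal O$-compression indices, but no optimizer finds them.

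The closest earlier results are the Gap Theorem of Trakhtenbrot [12] and Borodin [4] and the Operator Gap Theorem of Constable [6], whose proof was simplified by Young [13]. There the bound is a function, and it is enlarged by a function or an operator. Here the bound is itself an operator. Its enlargement may evaluate it on many functions at once, and it must be total although we cannot tell which running times are total. Li and Royer [9] and Li [8] studied the complexity of type-2 functionals, where several classical theorems, including those on operator gaps and operator speed-up, break down. Their bounds restrict oracle computations, whereas ours compare ordinary programs.

Section 2 fixes the terminology. Section 3 describes how an effective enlargement depends on its argument. The main theorems are stated in Section 4, and the proofs follow in Section 5.

## 2. Basic definitions and notations

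We follow [11, 15]. By $P$ and $R$ we denote the partial recursive and the recursive functions, with a superscript for the number of variables if there are several. Proper inclusion is written $\subset$. Throughout, $(\varphi,\Phi)$ is an arbitrary complexity measure in the sense of Blum [3], and we omit it from the notation. An undefined value $\Phi_i(x)$ counts as $\infty$. The measure has *property* $(+)$ if $\Phi_i(x)\ge\varphi_i(x)$ whenever $\varphi_i(x)$ is defined.

Let $\mathcal O_e$ be the partial recursive operator defined by the $e$th r.e. set. It is *general recursive* if it maps all total functions to total functions. An operator $\mathcal O:P\to P$ is *total effective* if it maps $R$ into $R$ and $\mathcal O(\varphi_i)=\varphi_{s(i)}$ for some $s\in R$. A program of $s$ is called a program for $\mathcal O$. These two classes are denoted by GRO and TEO, and we regard GRO as a part of TEO. A function $h\in R^2$ is regarded as the operator $\mathcal O_h(g,x)=h(x,g(x))$.

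We write $\mathcal O\le\mathcal O'$ if $\mathcal O(g,x)\le\mathcal O'(g,x)$ for all $g\in R$ and all $x$. An operator is *monotone* if, for total $g$ and $g'$, the inequalities $g\le g'$ (everywhere) and $x\le x'$ imply $\mathcal O(g,x)\le\mathcal O(g',x')$. Given a machine realizing $\mathcal O$, let $\Delta\mathcal O(g,x)$ be the least $n$ such that $g(0),\dots,g(n)$ are defined and the machine obtains $\mathcal O(g,x)$ from these values alone. It is $\infty$ if there is no such $n$.

**Definition 2.1** (cf. [1, 2, 15]). Let $\mathcal O\in\mathrm{TEO}$ and $\varphi_i=f\in R$. The program $i$ is

- (WOPT) *weakly $\mathcal O$-optimal* if $\Phi_i(n)\le\mathcal O(\Phi_j,n)$ i.o., for almost all programs $j$ of $f$;
- (OPT) *$\mathcal O$-optimal* if $\Phi_i(n)\le\mathcal O(\Phi_j,n)$ a.e., for all programs $j$ of $f$;
- (COMP) an *$\mathcal O$-compression index* if $\Phi_i(n)\le\mathcal O(\Phi_j,\max\{i,j,n\})$ for all $n$ and all programs $j$ of $f$;
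- (ACOMP) an *absolute $\mathcal O$-compression index* if $\Phi_i(n)\le\mathcal O(\Phi_j,\max\{i,n\})$ for all $n,j$ such that $\varphi_j(y)=f(y)$ for every $y\le\Delta\mathcal O(\Phi_j,\max\{i,n\})$.

**Definition 2.2** ([15]). Let X be one of these four kinds and let $U\subseteq R$.

(A) $U\in\mathcal O$-FINX if some algorithm, reading $f(0),f(1),\dots$ for any $f\in U$, halts with a program of kind X for $f$.

(B) $U\in\mathcal O$-FSX if some $\psi\in P$ maps all programs of any $f\in U$ to one and the same program of kind X for $f$.

We have $\mathcal O\text{-FINX}\subseteq\mathcal O\text{-FSX}$, since the algorithm in (A) can be run on the values of a given program.

**Definition 2.3.** A mapping $\Gamma:\mathrm{GRO}\to\mathrm{TEO}$ is an *effective transformation* if there is a $\gamma\in P^3$ such that $\gamma(e,i,x)=\Gamma(\mathcal O_e)(\varphi_i,x)$ whenever $\mathcal O_e\in\mathrm{GRO}$ and $\varphi_i\in R$.

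Thus $\gamma$ may inspect the index $e$ in any way, provided that the result depends only on the operator. Examples are $\Gamma(\mathcal O)=\mathcal O^3=\mathcal O\circ\mathcal O\circ\mathcal O$ and the iteration $\Gamma(\mathcal O)(g,x)=\mathcal O^{g(x)}(g,x)$.

## 3. Basic results

First, the behaviour of an operator on partial functions is invisible to an effective transformation.

**Proposition 3.1.** *Let $\Gamma$ be an effective transformation. If $\mathcal O,\mathcal O'\in\mathrm{GRO}$ agree on all total functions, then $\Gamma(\mathcal O)$ and $\Gamma(\mathcal O')$ agree on $R$.*

Hence we need to specify general recursive operators on total functions only. A *rule* is a triple $(\sigma,y,w)$, where $\sigma$ is a finite sequence of numbers. We call $y$ its *argument*. An operator *obeys* this rule if it has the value $w$ at $(g,y)$ for every total $g$ extending $\sigma$.

A set of rules is *consistent* if any two of its rules with comparable sequences and equal arguments have equal values. A *table* is a consistent r.e. set of rules which, for every total $g$ and every $y$, contains a rule $(\sigma,y,w)$ such that $g$ extends $\sigma$. Every table defines a general recursive operator, and every general recursive operator obeys some table.

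Next, each value of $\Gamma(\mathcal O)$ on a total running time is secured by finitely many rules. This is a variant of the theorem of Kreisel, Lacombe and Shoenfield [7], and it is proved by the usual argument.

**Theorem 3.2.** *Let $\Gamma$ be an effective transformation. There is an r.e. relation $C\Vdash(j,x,v)$, where $C$ ranges over finite sets of rules, such that the following holds whenever $\varphi_j\in R$.*

(1) *If $C\Vdash(j,x,v)$ and $\mathcal O\in\mathrm{GRO}$ obeys $C$, then $\Gamma(\mathcal O)(\Phi_j,x)=v$.*

(2) *For every table $W$ and every $x$ there are a finite $C\subseteq W$ and a $v$ with $C\Vdash(j,x,v)$.*

## 4. Main results

We begin with the gap theorem.

**Theorem 4.1.** *Let $\Gamma$ be an effective transformation and let $\mathcal A\in\mathrm{GRO}$. There is a monotone $\mathcal O\in\mathrm{GRO}$ with $\mathcal O\ge\mathcal A$ such that, for all $i$ and all $j$ with $\varphi_j\in R$,*

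(1) *if $\Phi_i(x)\le\Gamma(\mathcal O)(\Phi_j,x)$ a.e., then $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ a.e.;*

(2) *if $\Phi_i(x)\le\Gamma(\mathcal O)(\Phi_j,x)$ i.o., then $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ i.o.*

**Corollary 4.2.** *For this operator, every (weakly) $\Gamma(\mathcal O)$-optimal program is (weakly) $\mathcal O$-optimal. If $\Gamma(\mathcal O)\ge\mathcal O$, then for $\mathrm X\in\{\mathrm{WOPT},\mathrm{OPT}\}$,*
$$\mathcal O\text{-FINX}=\Gamma(\mathcal O)\text{-FINX}\quad\text{and}\quad\mathcal O\text{-FSX}=\Gamma(\mathcal O)\text{-FSX}.$$

So the dependence on a program for $\mathcal O$ in [15, Theorem 3.6] cannot be removed. Constable's theorem is the a.e. half of the following special case.

**Corollary 4.3.** *For all $\mathcal F\in\mathrm{TEO}$ and $a\in R$ there is a nondecreasing $t\in R$ with $t\ge a$ such that every $\Phi_i$ bounded by $\mathcal F(t)$ a.e. is bounded by $t$ a.e., and every $\Phi_i$ bounded by $\mathcal F(t)$ i.o. is bounded by $t$ i.o.*

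A compression index is an optimal program for which the exceptional arguments are under explicit control. One might therefore expect gaps for compression indices too. The next theorem shows that one fixed transformation has none.

**Theorem 4.4.** *There are a function $h\in R^2$ and a mapping $\Gamma_0:\mathrm{TEO}\to\mathrm{TEO}$ which is computable on programs, maps $\mathrm{GRO}$ into $\mathrm{GRO}$ and satisfies $\Gamma_0(\mathcal O)\ge\mathcal O$, such that for every $\mathcal O\in\mathrm{TEO}$:*

(1) $\mathcal O\text{-FINCOMP}\subset\Gamma_0(\mathcal O)\text{-FINCOMP}$ *and* $\mathcal O\text{-FSCOMP}\subset\Gamma_0(\mathcal O)\text{-FSCOMP}$;

(2) *both inclusions are shown to be proper by a class all of whose functions have $h$-compression indices.*

*If the measure has property $(+)$, the same holds for absolute compression indices, where $\Gamma_0(\mathcal O)$ is realized by a machine that calls the given machine for $\mathcal O$.*

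For large monotone operators, $\Gamma_0$ can be replaced by threefold composition.

**Theorem 4.5.** *Let the measure have property $(+)$. There is an $\mathcal E\in\mathrm{GRO}$ such that every monotone $\mathcal O\in\mathrm{GRO}$ with $\mathcal O\ge\mathcal E$ satisfies $\mathcal O^3\ge\mathcal O$ and*
$$\mathcal O\text{-FINCOMP}\subset\mathcal O^3\text{-FINCOMP},\qquad\mathcal O\text{-FSCOMP}\subset\mathcal O^3\text{-FSCOMP}.$$

Under $(+)$, Corollary 4.2 and Theorem 4.5 thus give arbitrarily large operators for which both
$$\mathcal O\text{-FSOPT}=\mathcal O^3\text{-FSOPT}\quad\text{and}\quad\mathcal O\text{-FSCOMP}\subset\mathcal O^3\text{-FSCOMP}.$$

Finally, our construction yields the middle one of the three proper inclusions conjectured at the end of [15, Section 4].

**Corollary 4.6.** *In every measure there are $h\in R^2$ and $U\in h\text{-FINOPT}$ such that $U\notin\mathcal O\text{-FSCOMP}$ for all $\mathcal O\in\mathrm{TEO}$. Hence $\mathcal O\text{-FSCOMP}\subset\mathcal O\text{-FSOPT}$ for every $\mathcal O\in\mathrm{TEO}$ with $\mathcal O\ge\mathcal O_h$.*

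Theorem 4.4 concerns the synthesis of compression indices. We leave open whether there is a gap theorem for their mere existence.

## 5. Proofs

**Proof of Proposition 3.1.** Let $\mathcal O''(f,x)=v$ iff both $\mathcal O(f,x)=v$ and $\mathcal O'(f,x)=v$. Then $\mathcal O''\in\mathrm{GRO}$, and by symmetry it suffices to compare $\mathcal O''$ with $\mathcal O$.

Fix $\varphi_i\in R$ and $x$, and put $v=\Gamma(\mathcal O'')(\varphi_i,x)$. By the Recursion Theorem there is a $z$ such that the $z$th r.e. set consists of a set defining $\mathcal O''$ together with, in case $\gamma(z,i,x)=v$, a set defining $\mathcal O$. If this case did not occur, we would have $\mathcal O_z=\mathcal O''$ and hence $\gamma(z,i,x)=v$. So it does occur. Then $\mathcal O_z=\mathcal O$, and $\Gamma(\mathcal O)(\varphi_i,x)=v$. □

**Proof of Theorem 3.2.** Let $V_e$ be the $e$th r.e. set of rules. By Proposition 3.1 there is a $G\in P^3$ such that $G(e,j,x)=\Gamma(\mathcal O)(\Phi_j,x)$ whenever $\varphi_j\in R$ and $V_e$ is a table obeyed by $\mathcal O\in\mathrm{GRO}$. Every finite consistent set $D$ can be effectively extended to a table $V_{\tau(D)}$, by prescribing the value 0 wherever no rule of $D$ applies.

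Given $e,j,x$, the Recursion Theorem effectively provides a $z$ such that $V_z$ is enumerated as follows. Copy $V_e$ until $G(z,j,x)$ converges. If it does, let $v$ be its value and $C$ the finite set copied so far. Then search for a finite consistent $D\supseteq C$ such that $G(\tau(D),j,x)$ converges to a value other than $v$. If one is found, enumerate $V_{\tau(D)}$.

We declare $C\Vdash(j,x,v)$ whenever $C$ and $v$ arise in this way for some $e$. This relation is r.e. Now let $\varphi_j\in R$.

If $V_e$ is a table, then $G(z,j,x)$ converges, since otherwise $V_z=V_e$ would be a table on which $G$ diverges. This proves (2).

To prove (1), note first that the search for $D$ never succeeds. If it did, $V_z=V_{\tau(D)}$ would be a table and we would have $G(\tau(D),j,x)=G(z,j,x)=v$.

Let $\mathcal O\in\mathrm{GRO}$ obey $C$, and put $w=\Gamma(\mathcal O)(\Phi_j,x)$. Choose a table $W\supseteq C$ obeyed by $\mathcal O$. By the Recursion Theorem there is a $z'$ such that $V_{z'}$ first receives $C$ and then copies $W$ until $G(z',j,x)$ is found to equal $w$. At that moment the finite set $D$ enumerated so far is extended to $V_{\tau(D)}$. This moment must come, since otherwise $V_{z'}=W$ and $G(z',j,x)=w$. Hence $G(\tau(D),j,x)=w$. As $D\supseteq C$ is consistent and the search above fails, $w=v$. □

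**Proof of Theorem 4.1.** By König's Lemma,
$$\mathcal A'(g,x)=\max\{\mathcal A(g',x')\mid g'\le g,\ x'\le x\}$$
defines a monotone general recursive operator. If a monotone $\mathcal Q\in\mathrm{GRO}$ satisfies (1) and (2) for the transformation $\mathcal Q\mapsto\Gamma(\max\{\mathcal Q,\mathcal A'\})$, then $\mathcal O=\max\{\mathcal Q,\mathcal A'\}$ is as required. We may therefore disregard $\mathcal A$ and construct a monotone $\mathcal Q$ satisfying (1) and (2) for $\Gamma$. Let $\Vdash$ be as in Theorem 3.2.

Say that a total function $g$ *covers $j$ at $s$* if
$$g(y)\ge\min\{\Phi_j(y),s\}\quad\text{for all }y\le s.$$
If $g$ does not cover $j$ at $s$, it does not do so at any larger number. If $\varphi_j\in R$, then $\Phi_j$ covers $j$ at every $s$. If $\varphi_j\notin R$, then each total $g$ covers $j$ at only finitely many $s$.

At stage $s$ of the construction we may issue a *raise* $(j,x,s)$. We set
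$$\mathcal Q(g,y)=\max\{s\mid\text{a raise }(j,x,s)\text{ with }x\le y\text{ is issued and }g\text{ covers }j\text{ at }s\},$$
where $\max\emptyset=0$. Let $\mathcal Q_s$ be defined in the same way from the raises issued before stage $s$. As $\mathcal Q_s(g,y)$ depends on $g$ only through the numbers $\min\{g(z),s\}$ with $z\le s$, we can decide whether $\mathcal Q_s$ obeys a given rule.

The work is divided among *tasks* $r=0,1,2,\dots$. Each task is effectively assigned a type, $\alpha$ or $\beta$, and a pair $(i_r,j_r)$, so that every combination occurs infinitely often. The $\alpha$-tasks serve assertion (1), and the $\beta$-tasks serve assertion (2). A task is *awake* or *asleep*, and is initially awake. It has a nondecreasing *pointer* $x_r$, initially $r$. To *push* $r$ at stage $s$ means to replace $x_r$ by $\max\{x_r,s+1\}$. This has no effect if $r>s$.

A rule $(\sigma,y,w)$ is *safe from $r$* at stage $s$ if $y<x_r$ at the beginning of that stage, or if no extension of $\sigma$ covers $j_r$ at $s$. Task $r$ will issue raises only for $j_r$ and at its current pointer. So a rule that is safe from $r$ stays safe from $r$, and no further raise by $r$ affects it. A rule with argument $y$ is always safe from all $r>y$.

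Finally, an $\alpha$-task $r$ *defers to* all $\alpha$-tasks $r'<r$. A $\beta$-task $r$ defers to all $\alpha$-tasks and to all $\beta$-tasks $r'>r$. Deference is a strict linear order, so every nonempty finite set of tasks has a member that defers to no member of the set.

Let $\ell_j(s)$ be the largest $n\le s$ such that $\Phi_j(y)\le s$ for all $y<n$. This function is nondecreasing, and it is unbounded iff $\varphi_j\in R$.

*Stage $s=\langle r,n\rangle$ (a turn of $r$).* Write $i=i_r$, $j=j_r$ and $x=x_r$. If $\ell_j(s)$ is larger than at all earlier turns of $r$, push all tasks $r'>x$. Then carry out the first of the following actions that applies, if any.

(a) *$r$ is asleep.* Increase $x_r$ by 1.

(b) *$\Phi_i(x)\le s$.* Issue the raise $(j,x,s)$ and increase $x_r$ by 1. If $r$ is a $\beta$-task, put it to sleep and wake all sleeping $\alpha$-tasks $r'>r$.

(c) *Within $s$ steps an instance $C\Vdash(j,x,v)$ has been enumerated such that $v$ and all arguments in $C$ are at most $s$, the operator $\mathcal Q_s$ obeys $C$, and all rules of $C$ are safe from all tasks to which $r$ defers.* We say that $r$ *certifies* the first such $C$. Increase $x_r$ by 1. If $r$ is an $\alpha$-task, put it to sleep and push all tasks $r'>r$.

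Each stage is effective. Raises $(j,x,s)$ with $x\le y$ come only from tasks $r\le y$, and each of these issues finitely many of them. Thus $\mathcal Q$ is well defined on total functions, and it is clearly monotone.

The pushes at the beginning of a turn prevent an infinite chain of tasks each waiting for the next. A similar regress has to be broken in the proof of the operator speed-up theorem [10].

**Claim 1.** *$\mathcal Q\in\mathrm{GRO}$, and $x_r$ tends to infinity whenever $\varphi_{j_r}\in R$.*

Let $S$ be the set of tasks $r$ with $\varphi_{j_r}\in R$ whose pointer is bounded. If some $r\in S$ has the final pointer $x$, then it pushes every $r'>x$ infinitely often, so no such $r'$ belongs to $S$. Hence $S$ is finite. Choose $s_0$ such that no pointer of a task in $S$ moves at any stage $s\ge s_0$. From then on these tasks issue no raises.

Let $W$ consist of those rules which, at some stage $s\ge s_0$, are obeyed by $\mathcal Q_s$ and are safe from all tasks outside $S$. Since $S$ is finite, $W$ is r.e. Every such rule is obeyed by all later $\mathcal Q_{s'}$ and by $\mathcal Q$. In particular, $W$ is consistent.

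Let $g$ be total and $y\in\mathbb N$. For all large $s$, each task $r\le y$ outside $S$ either has $x_r>y$ or is such that $g$ does not cover $j_r$ at $s$. For such $s\ge s_0$ the rule $((g(0),\dots,g(s)),y,\mathcal Q_s(g,y))$ belongs to $W$. Thus $W$ is a table, and $\mathcal Q\in\mathrm{GRO}$.

Suppose $S\ne\emptyset$. Choose $r\in S$ deferring to no member of $S$, and let $x$ be its final pointer. By Theorem 3.2(2) there are a finite $C\subseteq W$ and a $v$ with $C\Vdash(j_r,x,v)$. At every sufficiently late turn of $r$, this instance meets the condition in (c). So one of the three actions applies and the pointer moves, a contradiction. This proves Claim 1.

**Claim 2.** *Every task is put to sleep, woken and pushed only finitely often.*

A $\beta$-task is never woken, so it issues at most one raise. An $\alpha$-task $r$ is woken only by raises of $\beta$-tasks $r'<r$. Hence it certifies and is put to sleep only finitely often.

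In (c), task $r$ is pushed only by $\alpha$-tasks $r'<r$, and so only finitely often. At the beginning of a turn of $r'$, it is pushed only if $r'\le x_{r'}<r$ and $\ell_{j_{r'}}$ has reached a new value. For each $r'<r$ this happens finitely often, by Claim 1 if $\varphi_{j_{r'}}\in R$, and because $\ell_{j_{r'}}$ is bounded otherwise. This proves Claim 2.

Now fix $i$ and $j$ with $\varphi_j\in R$. If a task with the pair $(i,j)$ issues $(j,x,s)$, then
$$\Phi_i(x)\le s\le\mathcal Q(\Phi_j,x).\tag{5.1}$$
If it certifies $C$ at stage $s$ with pointer $x$, then (b) did not apply. So, provided that $\mathcal Q$ obeys $C$, Theorem 3.2(1) gives
$$\Gamma(\mathcal Q)(\Phi_j,x)\le s<\Phi_i(x).\tag{5.2}$$

**Claim 3.** *Assertion* (1) *holds.*

Let $\Phi_i(x)\le\Gamma(\mathcal Q)(\Phi_j,x)$ for all $x\ge n$, and take an $\alpha$-task $r\ge n$ with the pair $(i,j)$. Suppose that $r$ certifies some $C$ and is never woken afterwards. Then neither $r$ nor any $\beta$-task $r'<r$ issues another raise. The set $C$ is safe from the $\alpha$-tasks $r'<r$, and the push in (c) makes it safe from all $r'>r$. Hence $\mathcal Q$ obeys $C$, and (5.2) holds for some $x\ge r\ge n$, a contradiction.

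By Claim 2, there is therefore a stage after which $r$ is always awake and never pushed. From then on its pointer moves only through (b). By Claim 1, (5.1) holds for almost all $x$.

**Claim 4.** *Assertion* (2) *holds.*

Suppose that some $\beta$-task $r$ with the pair $(i,j)$ never issues a raise. Then it is always awake. Go to a stage after which $r$ is never pushed and no $\beta$-task $r'<r$ issues a raise. From then on $x_r$ moves only through (c), and $r$ defers to every task that still issues raises. So $\mathcal Q$ obeys every set that $r$ certifies after that stage. By Claim 1, (5.2) holds for almost all $x$.

Consequently, if $\Phi_i(x)\le\Gamma(\mathcal Q)(\Phi_j,x)$ i.o., each of the infinitely many $\beta$-tasks $r$ with the pair $(i,j)$ issues a raise at some $x\ge r$. Then (5.1) holds i.o. This completes the proof. □

**Proof of Corollary 4.2.** Apply Theorem 4.1 to the programs $j$ occurring in Definition 2.1. If $\Gamma(\mathcal O)\ge\mathcal O$, the converse implications are trivial, so both operators admit exactly the same (weakly) optimal programs. □

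**Proof of Corollary 4.3.** Apply Theorem 4.1 with $\Gamma(\mathcal O)=\mathcal F\circ\mathcal O$ and $\mathcal A(g)=a$. Put $t=\mathcal O(\Phi_j)$ for any fixed $j$ with $\varphi_j\in R$. □

The remaining proofs rest on one construction. As in [15, Theorems 3.1 and 4.3], we use functions that name one of their own programs at the argument 0. Against a single optimizer we set up infinitely many such functions. The $k$th diagonalizes at a point $m_k$ and then reveals $m_{k+1},m_{k+2},\dots$. All of them use the same time limit $T$. For some $k$, this limit reaches what $\mathcal O$ allows the $k$th function, but is small compared with what $\mathcal O$ allows the next one. Locating $k$ is an intermediate value argument of the kind familiar from delayed diagonalization (cf. [14]).

We use Case's Operator Recursion Theorem [5]: for every effective operator $\Theta$ there is a strictly increasing $q\in R$ with $\varphi_{q(n)}(y)=\Theta(q,\langle n,y\rangle)$ for all $n,y$. Let $n$ encode $(e,d,k,c)$ with $c\le2$. We think of $e$ as a program for an operator $\mathcal O$ and of $\varphi_d$ as an optimizer. The construction is carried out for all $e$ and $d$, with the value $\infty$ standing for divergence. Suppressing $e$ and $d$, write
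$$a_k=q(e,d,k,2),\qquad b_{k,c}=q(e,d,k,c)\quad(c=0,1),$$
and put
$$m_k=\sum_{l\le k}\bigl(1+a_l+b_{l,0}+b_{l,1}+\Phi_d(a_l)+\varphi_d(a_l)\bigr),$$
$$N(y)=\min\{m_l\mid m_l\ge y\},\qquad t_k=\max_{c\le1}\mathcal O(\Phi_{b_{k,c}},m_k).$$
Here $\mathcal O$ is evaluated by means of $e$. Let $T$ be $m_0+t_0$ plus the number of steps that a fixed algorithm takes to compute this sum from $e,d,a_0,b_{0,0},b_{0,1}$. The predicates $m_k\le z$, $N(y)\le z$ and $T\le z$ are decidable, uniformly in all parameters.

If $m_k$ and $T$ are finite, put $p_k=\varphi_d(a_k)$. Let $c_k=1$ if $\Phi_{p_k}(m_k)\le T$ and $\varphi_{p_k}(m_k)=0$, and let $c_k=0$ otherwise. We choose $q$ so that
$$\varphi_{b_{k,c}}(y)=\begin{cases}a_k&\text{if }y=0,\\0&\text{if }0<y<m_k,\\c&\text{if }y=m_k,\\N(y)&\text{if }y>m_k,\end{cases}$$
and so that $\varphi_{a_k}$ is given by the same formula with $c_k$ in place of $c$.

For $p\in\{a_k,b_{k,0},b_{k,1}\}$ define
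$$w(p,y)=\begin{cases}N(y)&\text{if }y>m_k,\\T&\text{if }y=m_k\text{ and }p=a_k,\\0&\text{otherwise.}\end{cases}$$
Since $q$ is strictly increasing, its range is recursive and $p$ determines the parameters effectively. The predicate $w(p,y)\le z$ is decidable, and it implies that $\varphi_p(y)$ is defined. Taking finite maxima, we obtain a nondecreasing $H\in R$ with $H(z)\ge z$, independent of $e$ and $d$, such that
$$\Phi_p(y)\le H(\max\{p,y,w(p,y)\})\quad\text{whenever }w(p,y)<\infty,\tag{5.3}$$
$$\varphi_j(y)\le H(\max\{j,y,\Phi_j(y)\})\quad\text{whenever }\Phi_j(y)<\infty,\tag{5.4}$$
$$b_{k+1,c}\le H(a_k).\tag{5.5}$$
Set $h(x,y)=H(H(x+y))$.

Now let $e$ be a program for some $\mathcal O\in\mathrm{TEO}$, and let $d$ be arbitrary. We select a number $k$.

*Case 1: $\varphi_d(a_k)$ is undefined for some $k$.* Select such a $k$ and put $b=b_{k,0}$. Then $m_k=\infty$ and $\varphi_{a_k}=\varphi_b=a_k0^\infty$.

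*Case 2: All $\varphi_d(a_k)$ are defined.* Then the $m_k$ are finite and strictly increasing, so all $\varphi_{b_{k,c}}$ are total. Hence all $t_k$ and $T$ are finite. The numbers $u_k=\max\{m_k,t_k\}$ tend to infinity, and $u_0\le T$. Select $k$ such that
$$u_k\le T<u_{k+1},$$
and put $b=b_{k,c_k}$.

In both cases write $a=a_k$ and $f=f_{e,d}=\varphi_a=\varphi_b$. Then $f\in R$ and $f(0)=a$. The selection of $k$ need not be effective.

Since $N$ is nondecreasing, (5.3) gives
$$\Phi_p(n)\le H(\max\{x,f(x)\})\quad\text{for all }x\ge\max\{p,n\},\tag{5.6}$$
provided that $p=b$, or that $p=a$ and $n\ne m_k$. In Case 2 we have $a\le m_k\le T$, and therefore
$$\Phi_a(m_k)\le H(T)\le H(u_{k+1}).\tag{5.7}$$
Moreover, in Case 2 we have $f(m_k+1)=m_{k+1}$, and $f(y)=N(y)$ for all $y>m_{k+1}$. So each $b'\in\{b_{k+1,0},b_{k+1,1}\}$ satisfies
$$b'\le m_{k+1}\quad\text{and}\quad\Phi_{b'}(y)\le H(\max\{b',y,f(y)\})\ \text{ for all }y.\tag{5.8}$$

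**Lemma 5.1.** *The value $\varphi_d(a)$ is undefined, or it is neither an $\mathcal O$-compression index nor an absolute $\mathcal O$-compression index of $f$.*

**Proof.** In Case 1 it is undefined. In Case 2, suppose that $p=\varphi_d(a)$ is a program of $f$. Then $\varphi_p(m_k)=c_k$, which by the definition of $c_k$ forces $\Phi_p(m_k)>T$. Hence
$$\Phi_p(m_k)>t_k\ge\mathcal O(\Phi_b,m_k).$$
Since $\varphi_b=f$ and $p,b\le m_k$, both definitions are violated by $j=b$ and $n=m_k$. □

**Lemma 5.2.** *Assume $(+)$. Let $\varphi_i\in R$ and $\mathcal O'\in\mathrm{TEO}$. Suppose that $\Phi_i(n)\le\mathcal O'(g,\max\{i,n\})$ for all $n$ and all $g\in R$ with $g\ge\varphi_i$. Then $i$ is an absolute $\mathcal O'$-compression index.*

**Proof.** Put $x=\max\{i,n\}$, and let $\varphi_j$ agree with $\varphi_i$ up to $\Delta\mathcal O'(\Phi_j,x)$. Let $g$ equal $\Phi_j$ up to this bound and $\varphi_i$ beyond it. Then $g\in R$ and $\mathcal O'(g,x)=\mathcal O'(\Phi_j,x)$. By $(+)$ we have $g\ge\varphi_i$. □

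**Proof of Theorem 4.4.** For a function $g$ put
$$g^+(x)=x+1+\max\{g(z)\mid z\le x+1\},\qquad g_x(y)=H(H(g^+(x+y))),$$
and define
$$\Gamma_0(\mathcal O)(g,x)=H\Bigl(\mathcal O(g,x)+g_x(0)+\max_{l,z\le g_x(0)}\mathcal O(\min\{g_x,\Phi_l\},z)\Bigr).$$
The minimum is taken pointwise and is defined exactly where $g_x$ is. By Blum's axioms it is uniformly computable from $g$, $x$ and $l$. Thus $\Gamma_0$ is computable on programs, preserves TEO and GRO, and satisfies $\Gamma_0(\mathcal O)\ge\mathcal O$. The machine following this formula also satisfies $\Delta\Gamma_0(\mathcal O)\ge\Delta\mathcal O$. So every (absolute) $\mathcal O$-compression index is an (absolute) $\Gamma_0(\mathcal O)$-compression index, which gives the inclusions.

Fix a program $e$ for $\mathcal O$ and put $U=\{f_{e,d}\mid d\in\mathbb N\}$. By Lemma 5.1, $U$ belongs neither to $\mathcal O$-FSCOMP nor to $\mathcal O$-FSACOMP. Let $f=f_{e,d}$, with $k,a,b$ as above.

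**Claim.** *Let $g\in R$ and $x\ge\max\{a,n\}$ be such that $f(y)\le H(\max\{x,y,g(y)\})$ for all $y$. Then $\Phi_a(n)\le\Gamma_0(\mathcal O)(g,x)$.*

The hypothesis implies
$$f(z)\le H(g^+(x+y))\quad\text{whenever }z\le x+y+1.\tag{5.9}$$
In particular $\max\{x,f(x)\}\le g_x(0)$, so for $n\ne m_k$ the claim follows from (5.6).

Let $n=m_k$. Then we are in Case 2, and $m_k\le x$. By (5.9),
$$m_{k+1}=f(m_k+1)\le H(g^+(x+y))\quad\text{for every }y.$$
Together with (5.8) and (5.9), this shows that $\Phi_{b'}\le g_x$ and $b'\le m_{k+1}\le g_x(0)$ for both choices of $b'$. Taking $l=b'$ and $z=m_{k+1}$, we see that the maximum in the definition of $\Gamma_0(\mathcal O)(g,x)$ is at least $t_{k+1}$. Therefore $\Gamma_0(\mathcal O)(g,x)\ge H(u_{k+1})$, and (5.7) proves the claim.

Let $j$ be a program of $f$. By (5.4), the claim applies to $g=\Phi_j$ and $x=\max\{a,j,n\}$. So $a$ is a $\Gamma_0(\mathcal O)$-compression index. The claim also applies to every recursive $g\ge f$ with $x=\max\{a,n\}$. So under $(+)$ the index $a$ is absolute, by Lemma 5.2. The algorithm that outputs $f(0)$ now shows that $U\in\Gamma_0(\mathcal O)$-FINCOMP and, under $(+)$, that $U\in\Gamma_0(\mathcal O)$-FINACOMP. Hence all the inclusions are proper.

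It remains to prove (2). For a program $j$ of $f$ and $x=\max\{b,j,n\}$, (5.6) and (5.4) give
$$\Phi_b(n)\le H(\max\{x,f(x)\})\le h(x,\Phi_j(x)).$$
Thus $b$ is an $h$-compression index. Likewise $\Phi_b(n)\le h(x,g(x))$ for $g\ge f$ and $x=\max\{b,n\}$. So under $(+)$ it is absolute, by Lemma 5.2. □

**Proof of Theorem 4.5.** Put $\mathcal E(g,x)=H(H(g^+(g^+(x))))$, and let $\mathcal O\ge\mathcal E$ be monotone. Then $\mathcal O(g)\ge g$ for all $g\in R$, so $\mathcal O^3\ge\mathcal O$. Take the class $U$ of the preceding proof. By Lemma 5.1 and $(+)$, it suffices to show that
$$\Phi_a(n)\le\mathcal O^3(g,x)\quad\text{for all recursive }g\ge f\text{ and all }x\ge\max\{a,n\}.$$
For $n\ne m_k$ this follows from (5.6) and $\mathcal O^3\ge\mathcal E$.

Let $n=m_k$, and put $v=\mathcal O(\mathcal O(g))$. By (5.5) and (5.8), both choices of $b'$ satisfy
$$\Phi_{b'}(y)\le H(\max\{H(g(0)),y,g(y)\})\le\mathcal E(g,y)\le\mathcal O(g,y)$$
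for all $y$. Monotonicity yields $t_{k+1}\le v(m_{k+1})$. Since $v\ge f$ and $x\ge m_k$, we also have $m_{k+1}=f(m_k+1)\le v^+(x)$. Consequently $v^+(v^+(x))\ge u_{k+1}$, and by (5.7),
$$\mathcal O^3(g,x)\ge\mathcal E(v,x)\ge H(u_{k+1})\ge\Phi_a(m_k).\qquad\square$$

**Proof of Corollary 4.6.** Let $U$ consist of all $f_{e,d}$ such that $e$ is a program for a total effective operator and $d\in\mathbb N$. Let $f\in U$ and $a=f(0)$. By (5.6) and (5.4), every program $j$ of $f$ satisfies $\Phi_a(n)\le h(n,\Phi_j(n))$ for all $n\ge\max\{a,j\}$ other than $m_k$. So $U\in h$-FINOPT. By Lemma 5.1, $U\notin\mathcal O$-FSCOMP for every $\mathcal O\in\mathrm{TEO}$. The last assertion follows because every $\mathcal O$-compression index is $\mathcal O$-optimal. □
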